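# How many parallel chains does the entropy criterion need in high dimension?

Claude

*Autonomous unpublished manuscript*

**Abstract.** MCMC strategies can be ranked by the Kullback divergence between their law at time $n$ and the target, provided that the entropy of this law can be estimated from $N$ independent chains. We determine how large $N$ must be when the dimension $d$ is large. The log-density of the target has a bounded Hessian and need not be concave. The initial density is smooth and strongly log-concave. We consider the random walk and Langevin Metropolis–Hastings algorithms with their usual step sizes, run for a bounded time on their diffusive scale. For fixed $k$ and large $d$, we show that $N=d^k$ chains give the entropy per coordinate with an error of order $k^{-2}$, up to powers of $\log k$, and select a strategy that is optimal within the same margin. This order cannot be improved by entropy estimators that use only the sample, nor by selection rules that know the initial law only through the simulations. An accuracy $\varepsilon$ per coordinate thus takes $d^{1/\sqrt\varepsilon}$ chains, up to logarithmic factors in the exponent. Our estimator is not computationally efficient.

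## 1 Introduction

A Markov chain Monte Carlo (MCMC) algorithm explores a density $f$ on $\mathbb R^d$ that is known only up to a constant, $f\propto\varphi=e^{-V}$. From a state $x$, the Metropolis–Hastings (MH) algorithm draws a proposal $y\sim q(\cdot|x)$ and moves to it with probability
$$\alpha(x,y)=\min\Big\{1,\frac{\varphi(y)q(x|y)}{\varphi(x)q(y|x)}\Big\}.$$
The random walk algorithm (RWMH) proposes $y=x+\sigma\Sigma^{1/2}Z$, where $Z$ has the standard Gaussian law $\gamma$. The Langevin algorithm (MALA) adds $-\frac{\sigma^2}2\Sigma\nabla V(x)$ to this proposal. The user has to choose the algorithm, the scale $\sigma$ and the matrix $\Sigma$.

Chauveau and Vandekerkhove [8] proposed to base this choice on
$$\mathcal K(p^n,f)=\mathcal H(p^n)-\int p^n\log f,\qquad \mathcal H(p)=\int p\log p,$$
where $p^n$ is the density of the chain at time $n$. The unknown constant cancels when two strategies are compared, and $\int p^n\log\varphi$ is estimated by an average over $N$ independent chains. The difficult term is the entropy $\mathcal H(p^n)$.

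A kernel estimate of $\mathcal H(p^n)$ is proved consistent in fixed dimension in [8, 9]. Its poor behaviour in larger dimension led to the nearest neighbour estimate of [10]. General theory gives little hope for large $d$. Minimax rates over Lipschitz classes suffer from the curse of dimensionality [18], and the efficiency results of [4] are for fixed $d$. Exponentially many samples can be necessary even for Gaussian convolutions [17]. Convergence diagnosis for arbitrary chains is computationally hard [5], and coupling diagnostics [12] give upper bounds on divergences, which do not rank two strategies.

We show that for standard MH algorithms polynomially many chains suffice, and we find the order of the exponent. Errors are measured per coordinate, since from a cold start $\mathcal K(p^n,f)$ is typically of order $d$ during the transient phase. Fix $M\ge2$.

**Assumption A.** *The function $V$ is $C^2$, with $\|\nabla^2V\|_{\rm op}\le M$ and $|\nabla V(0)|\le M\sqrt d$. The initial density is $p^0=e^{-U}$, where $U$ is $C^2$, $M^{-1}I_d\le\nabla^2U\le MI_d$ and $|\nabla U(0)|\le M\sqrt d$. The matrix $\Sigma$ satisfies $M^{-1}I_d\le\Sigma\le MI_d$.*

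The target may be multimodal, and no mixing condition is imposed. We treat three cases.

- **(i)** RWMH with $\sigma^2\le M/d$ and $n\le Md$.
- **(ii)** RWMH with $M^{-1}\le\sigma^2d\le M$ and any $n$, when in addition $\nabla^2V\ge M^{-1}I_d$ and $p^0\le e^{Md}f$.
- **(iii)** MALA with $M^{-1}d^{-1/2}\le\sigma^2\le Md^{-1/3}$ and $n\sigma^2\le M$.

The change of variable $x\mapsto\Sigma^{-1/2}x$ reduces each case to $\Sigma=I_d$. It replaces $M$ by $M^2$ and shifts $\mathcal H$ by a known constant. We write $\mathcal P_d(M)$ for the set of densities $p^n$ obtained in these cases with $\Sigma=I_d$.

Let $k\ge8$ be fixed, $d$ large and $N=d^k$. Theorems 1 and 2 show that the minimax error for estimating $\mathcal H(p)/d$ from an $N$-sample of $p\in\mathcal P_d(M)$ lies between
$$\frac{c}{k^2\log k}\qquad\text{and}\qquad\frac{C(\log k)^{C_0}}{k^2}.\tag{1}$$
Here $c$ and $C_0$ are absolute and $C$ depends only on $M$. The rate is therefore $(\log d/\log N)^2$, up to logarithms of this ratio. Corollary 1 and Theorem 3 give the same two bounds for the excess divergence per coordinate of the selected strategy. The lower bound for selection needs $M$ above an absolute constant. It applies to rules that know the target and see whole trajectories, but do not use a formula for $p^0$.

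The closest rate we know of is due to Bizeul and Klartag [6]. They use Hermite truncation to learn Lipschitz functions of a Gaussian vector with squared error $\log d/\log N$, and we borrow this idea. Polynomial approximation at the Gaussian rate has since been extended to strongly log-concave measures [26], and entropy estimation is reduced to score estimation in [11]. These results do not cover $p^n$, which in general is not log-concave and has no Lipschitz score. Truncating Lipschitz functions would also give only $1/k$ in (1).

Section 2 obtains $1/k^2$ for all diffusions with Lipschitz drift, by showing that the noise supplies almost one more derivative, with dimension-free constants. Section 3 reduces MH densities to such diffusions. Diffusion limits out of stationarity are known for product targets [19] and for perturbations of Gaussian measures [20]. We do not identify a limit, and so need no such structure. Section 4 defines the estimator and Section 5 gives the examples that prove its optimality.

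Throughout, $|\cdot|$ is the Euclidean or Hilbert–Schmidt norm, $\|\cdot\|_2$ is the $L^2$ norm, and $W_2$ is the quadratic Wasserstein distance. We put $\mu_\delta=\mu*\mathcal N(0,\delta^2I_d)$.

## 2 Kullback divergence between diffusion laws

For $L\ge2$, let $\mathcal B(L)$ be the set of smooth drifts $b:[0,1]\times\mathbb R^d\to\mathbb R^d$, with bounded space derivatives of every positive order, such that
$$\|\nabla b_t\|_{\rm op}\le L,\qquad|b_t(0)|\le L\sqrt d,\qquad\langle\nabla b_t(x)e,e\rangle\le\lambda(t)|e|^2,$$
for some $\lambda\ge0$ with $\int_0^1\lambda\le\log L$. No estimate below depends on the higher derivatives. Given a Brownian motion $B$, let $X=X^b$ solve
$$X_t=B_t+\int_0^tb_u(X_u)\,du,$$
and let $\mu_b$ be the law of $X_1$. In this section and in Section 4, the sign $\lesssim$ hides a factor $C'L^{C'}$ with $C'$ absolute.

Let $P_{u,v}$ be the transition operators and $J_{u,v}=\partial X_v/\partial X_u$. Grönwall's lemma gives
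$$\|J_{u,v}\|_{\rm op}\le L,\qquad\|J_{u,v}-I_d\|_{\rm op}\lesssim v-u,\qquad |X_t|+|b_t(X_t)|\lesssim\sqrt d+\sup_{u\le1}|B_u|.$$
The Malliavin derivative is $D_uX_v=J_{u,v}\mathbf 1_{u\le v}$.

We measure regularity on Wiener space by perturbing the noise, as in [16]. Fix $\epsilon\in(0,1/2]$ and put $\rho=1-\epsilon$. Let $B'=\rho B+\sqrt{1-\rho^2}\,\tilde B$, with $\tilde B$ an independent copy of $B$. For a functional $F$ with values in a Euclidean space, set $\mathcal S(F)=\|F(B)-F(B')\|_2$. If $\Pi_j$ is the projection on the $j$th Wiener chaos, then
$$\mathcal S(F)^2=2\sum_j(1-\rho^j)\|\Pi_jF\|_2^2\le2\epsilon\int_0^1\|D_tF\|_2^2\,dt.\tag{2}$$
In particular,
$$\mathcal S(\phi(X_t))\lesssim\min\{\sup|\phi|,\ \sqrt\epsilon\,\sup|\nabla\phi|\}.\tag{3}$$

The next lemma is an averaging estimate in the spirit of Davie [13], proved by the Itô–Tanaka method [15]. Its constants do not depend on the dimension.

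**Lemma 1.** *Let $g_t(x)$ be smooth, with bounded space derivatives and values in the unit ball of a Euclidean space. For $0\le u\le v\le1$,*
$$\mathcal S\Big(\int_u^vg_t(X_t)\,dt\Big)\lesssim\sqrt{\epsilon(v-u)}\,\log(1/\epsilon).$$

*Proof.* For scalar $\phi$, the Bismut–Elworthy–Li formula [14] reads
$$\partial_eP_{t,w}\phi(x)=\frac1{w-t}\,\mathbb E\Big[\phi(X_w)\int_t^w\langle J_{t,s}e,dB_s\rangle\,\Big|\,X_t=x\Big].$$
Hence $|\nabla P_{t,w}\phi|^2\le L^2(w-t)^{-1}P_{t,w}(\phi^2)$. Summing over components, we get for vector-valued $\phi$
$$|\nabla P_{t,w}\phi|\le L(w-t)^{-1/2}\sup|\phi|.\tag{4}$$

Put $z_t=\nabla P_{t,w}\phi$. Differentiating the backward equation gives $(\partial_t+\frac12\Delta+b_t\cdot\nabla)z_t=-z_t\nabla b_t$. With $t'=(t+w)/2$, it follows that
$$z_t=P_{t,t'}z_{t'}+\int_t^{t'}P_{t,s}(z_s\nabla b_s)\,ds.$$
We apply (4) to each term and use $|z_s\nabla b_s|\le L|z_s|$. This yields
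$$|\nabla^2P_{t,w}\phi|\lesssim(w-t)^{-1}\sup|\phi|.\tag{5}$$

By Itô's formula and the stochastic Fubini theorem,
$$\int_u^vg_w(X_w)\,dw=\int_u^vP_{u,w}g_w(X_u)\,dw+\int_u^v\zeta_t\,dB_t,\qquad\zeta_t=\int_t^v\nabla P_{t,w}g_w(X_t)\,dw.$$
By (3) and (4), the first term on the right has $\mathcal S\lesssim\sqrt{\epsilon(v-u)}$. By (3)–(5), $|\zeta_t|\lesssim1$ and
$$\mathcal S(\zeta_t)\lesssim\int_0^1\min\{s^{-1/2},\sqrt\epsilon/s\}\,ds\lesssim\sqrt\epsilon\,\log(1/\epsilon).$$
Finally, Itô's isometry in the filtration of $(B,\tilde B)$ gives
$$\mathcal S\Big(\int_u^v\zeta\,dB\Big)^2\le2\int_u^v\mathcal S(\zeta_t)^2\,dt+4\epsilon\int_u^v\|\zeta_t\|_2^2\,dt.\qquad\square$$

**Lemma 2.** *Let $F=\int_u^vb_t(X_t)\,dt$. For every integer $r\ge2$,*
$$\sum_{j>r}\|\Pi_jF\|_2^2\lesssim d\,(v-u)\,\frac{\log^2r}{r^2}.$$

*Proof.* A prime denotes a quantity computed from $B'$. Put
$$A_t=\int_u^t\big(\nabla b_s(X_s)-\nabla b_s(X_s')\big)\,ds.$$
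Since $|\nabla b|\le L\sqrt d$, Lemma 1 gives $\|A_t\|_2\lesssim\sqrt{d\epsilon(v-u)}\log(1/\epsilon)$ for $t\le v$. Variation of constants and an integration by parts give
$$J_{u,v}-J'_{u,v}=\int_u^vJ_{t,v}\dot A_tJ'_{u,t}\,dt
=A_vJ'_{u,v}+\int_u^vJ_{t,v}\big(\nabla b_t(X_t)A_t-A_t\nabla b_t(X_t')\big)J'_{u,t}\,dt.$$
Every factor other than $A$ has operator norm at most $L$. So, for all $u\le v$,
$$\mathcal S(J_{u,v})\lesssim\sqrt{d\epsilon(v-u)}\,\log(1/\epsilon).$$

Now $F=X_v-X_u-(B_v-B_u)$. Thus $D_tF=(J_{u,v}-I_d)J_{t,u}$ for $t\le u$, $D_tF=J_{t,v}-I_d$ for $u<t\le v$, and $D_tF=0$ for $t>v$. In each case $\mathcal S(D_tF)\lesssim\sqrt{d\epsilon(v-u)}\log(1/\epsilon)$. The identity in (2), applied to $D_tF$, then gives
$$\sum_jj(1-\rho^{j-1})\|\Pi_jF\|_2^2=\frac12\int_0^1\mathcal S(D_tF)^2\,dt\lesssim d\,\epsilon\,(v-u)\log^2(1/\epsilon).$$
Take $\epsilon=1/r$. Then $1-\rho^{j-1}\ge1-e^{-1}$ for $j>r$. $\square$

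**Proposition 1.** *Let $r\ge2$ be an integer and $d\ge d_0(L,r)$. There is a set $\mathcal B_r\subset\mathcal B(L)$ with $\log|\mathcal B_r|\le d^{r+2}$ such that, for every $b\in\mathcal B(L)$,*
$$\min_{\bar b\in\mathcal B_r}\mathcal K(\mu_b,\mu_{\bar b})\lesssim d\,\frac{\log^3r}{r^2}.$$

*Proof.* Let $t_j=1-2^{-j}$ and $j_0=\lceil2\log_2r\rceil$. Define
$$F_j^b=\int_{t_{j-1}}^{t_j}b_t(X^b_t)\,dt,\qquad\mathbf F^b=(2^{j/2}F_j^b)_{1\le j\le j_0}.$$
Then $\|\mathbf F^b\|_2^2\lesssim d$. By Lemma 2, the part of $\mathbf F^b$ of degree greater than $r$ has squared norm $\lesssim dr^{-2}\log^3r$.

Let $\mathcal G$ be generated by the increments of $B$ on the grid of mesh $r^{-2}$, and let $\bar B$ be the linear interpolation of $B$ on this grid. Driving the equation by $\bar B$ changes $X_t$ by at most $|B_t-\bar B_t|+L^2\int_0^1|B-\bar B|$. Therefore $\|\mathbf F^b-\mathbb E[\mathbf F^b|\mathcal G]\|_2^2\lesssim d/r^2$.

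The orthogonal projections $\mathbb E[\,\cdot\,|\mathcal G]$ and $\sum_{j\le r}\Pi_j$ commute. Their product $\Pi$ has as its range the polynomials of degree at most $r$ in $r^2d$ variables. The vectors $\Pi\mathbf F^b$ thus lie in a ball of radius $\lesssim\sqrt d$, in dimension at most $j_0d(r^2d+1)^r$. Let $\mathcal B_r$ be a maximal set of drifts for which these vectors are $\sqrt d/r$-separated. A volume comparison gives $\log|\mathcal B_r|\le C(L,r)d^{r+1}$. For every $b$ there is $\bar b\in\mathcal B_r$ with
$$\sum_{j\le j_0}2^j\|F_j^b-F_j^{\bar b}\|_2^2\lesssim dr^{-2}\log^3r.\tag{6}$$

We now steer the second diffusion onto the endpoint of the first. The discrepancy created on each dyadic interval is corrected on the next one. Let $\Delta_0=0$ and
$$\dot\Delta_t=\sum_{j\le j_0}2^{j+1}(F_j^b-F_j^{\bar b})\mathbf 1_{[t_j,t_{j+1})}(t)+\big(b_t(X_t^b)-\bar b_t(X_t^{\bar b})\big)\mathbf 1_{[t_{j_0},1]}(t).$$
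This process is adapted, and $\Delta_1=X_1^b-X_1^{\bar b}$. By (6) and $2^{-j_0}\le r^{-2}$, we have $\mathbb E\int_0^1|\dot\Delta|^2\lesssim dr^{-2}\log^3r$.

The process $Y=X^{\bar b}+\Delta$ solves the equation with drift $\bar b$ driven by $B+\int_0^\cdot\xi_t\,dt$, where
$$\xi_t=\dot\Delta_t+\bar b_t(X_t^{\bar b})-\bar b_t(Y_t),\qquad|\xi_t|\le|\dot\Delta_t|+L|\Delta_t|.$$
For adapted $\xi$, the law of $B+\int\xi$ has divergence at most $\frac12\mathbb E\int|\xi|^2$ from Wiener measure [21]. Since $Y_1=X_1^b$, the data processing inequality ends the proof. $\square$

## 3 Regularity of MH densities in high dimension

In this section $\Sigma=I_d$, and constants $C$ depend only on $M$. We need two facts about $p^n$: it is close in $W_2$ to a mixture of boundedly many diffusion laws, and a small Gaussian convolution changes its entropy little.

We use Talagrand's inequality [25]. If $\mu$ is a $\lambda$-Lipschitz image of a standard Gaussian measure, or of Wiener measure with the Cameron–Martin norm, then $W_2^2(\cdot,\mu)\le2\lambda^2\mathcal K(\cdot,\mu)$. By Caffarelli's theorem [7], every density $e^{-U}$ with $\nabla^2U\ge M^{-1}I_d$ is such an image, with $\lambda^2=M$.

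Here is a consequence. Let $\xi_\theta$, $1\le\theta\le K$, be random vectors whose laws $\mu_\theta$ are such images. Let $\Theta$ be any random index on the same space, with $\pi_\theta=\mathbb P(\Theta=\theta)$. Given $\Theta=\theta$, the law of $\xi_\theta$ has density at most $1/\pi_\theta$ with respect to $\mu_\theta$. Hence
$$W_2^2\Big(\mathrm{Law}(\xi_\Theta),\sum_\theta\pi_\theta\mu_\theta\Big)\le2\lambda^2\log K.\tag{7}$$

A *schedule* is a measurable function $\psi:[0,\infty)\to[0,1]$. For $X_0\sim p^0$ independent of $B$, define pathwise
$$\Xi_t^\psi=X_0+B_t-\int_0^t\psi_u\nabla V(\Xi_u^\psi)\,du.$$
For deterministic $\psi$, Grönwall's lemma shows that the law of $\Xi_t^\psi$ is a Lipschitz image as above, with $\lambda\le Ce^{Ct}$.

**Lemma 3.** *For deterministic $\psi$ and $t$, the law of $\Xi^\psi_t$ is a $W_2$-limit of laws of $\sqrt{1+t}\,X_1^b$ with $b\in\mathcal B(L)$ and $L=Ce^{Ct}$. If $V$ is convex, one can take $L=C(1+t)$.*

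*Proof.* The Föllmer drift $b_u(x)=\nabla\log\mathbb E[(p^0/\gamma)(x+\sqrt{1-u}\,Z)]$ carries $0$ at time $0$ to the law $p^0$ at time $1$ [21, 22]. Let $\pi_{u,x}$ have density proportional to $\exp\{-U(y)+\frac{|y|^2}2-\frac{|y-x|^2}{2(1-u)}\}$. Then
$$\nabla b_u(x)=\frac{\mathrm{Cov}(\pi_{u,x})}{(1-u)^2}-\frac{I_d}{1-u},\qquad b_u(0)=\int(y-\nabla U(y))\,\pi_{u,0}(dy).$$
The potential of $\pi_{u,x}$ has Hessian $\nabla^2U+\frac u{1-u}I_d$. By the Cramér–Rao and Brascamp–Lieb inequalities, the eigenvalues of the covariance lie between $(M+\frac u{1-u})^{-1}$ and $(M^{-1}+\frac u{1-u})^{-1}$. This gives $\|\nabla b_u\|_{\rm op}\le M$. Also $\pi_{u,0}$ has second moment at most $Cd$, so $|b_u(0)|\le C\sqrt d$.

Continue with $b_{1+u}=-\psi_u\nabla V$, and put $\tau=1+t$. Brownian scaling to $[0,1]$ gives the drift $\sqrt\tau\,b_{\tau u}(\sqrt\tau x)$. It is $M\tau$-Lipschitz. Its one-sided bound has integral at most $M\tau$, and at most $M$ if $V$ is convex. Extend it by zero in time and mollify in $(u,x)$. The bounds are preserved and the solutions converge in $L^2$. $\square$

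### 3.1 The random walk case

**Lemma 4.** *Consider RWMH with $\sigma^2\le M/d$ and $n\le Td$, where $T\ge1$. Let $m\ge1$ be an integer and $h=MT/m$. There is a mixture $\nu$ of the laws of $\Xi_t^\psi$, with $t\in\{0,h,\dots,mh\}$ and $\psi$ equal to $0$ or $1$ on each interval $[ih,(i+1)h)$, such that*
$$W_2^2(p^n,\nu)\le C_T(d/m+m).$$
*Here $C_T$ depends only on $M$ and $T$.*

*Proof.* *The accepted moves.* Let $a(x)=\int\alpha(x,x+\sigma z)\gamma(dz)>0$, and let $\gamma_x(dz)=\alpha(x,x+\sigma z)\gamma(dz)/a(x)$. Talagrand's inequality gives $W_2^2(\gamma_x,\gamma)\le2\log(1/a(x))$. Gaussian integration by parts gives
$$\int z\,\gamma_x(dz)=-\sigma\int_{\{\alpha<1\}}\nabla V(x+\sigma z)\,\gamma_x(dz)=-\sigma c(x)\nabla V(x)+\sigma e(x),$$
where $c(x)=\gamma_x(\alpha<1)\in[0,1]$ and $a(x)|e(x)|^2\le M^2\sigma^2d\le C$.

We realize the chain as follows. Given the past, draw $A_l\sim\mathrm{Bernoulli}(a(X_l))$. Independently, draw $(Z_l,G_l)$ from a measurably chosen optimal coupling of $\gamma_{X_l}$ and $\gamma$. Put $X_{l+1}=X_l+\sigma A_lZ_l$. Then
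$$X_{l+1}=X_l+A_l\big[\sigma G_l-\sigma^2c(X_l)\nabla V(X_l)\big]+\sigma A_l\eta_l+\sigma^2A_le(X_l),$$
where $\eta_l$ is $Z_l-G_l$ minus its conditional mean. The $A_l\eta_l$ are martingale differences, with conditional second moment at most $2a\log(1/a)\le1$. Let $R_l$ be the sum of the last two terms over the first $l$ steps. Doob's inequality gives
$$\mathbb E\max_{l\le n}|R_l|^2\le C(n\sigma^2+n^2\sigma^4)\le C_T.$$

*A random schedule.* Let $Y_j$ be the position after $j$ acceptances, and let $n_a$ be the number of acceptances in the first $n$ steps. The variables $G_l$ at the successive accepted steps are i.i.d. standard Gaussian and independent of $X_0$. We may therefore take the corresponding $\sigma G_l$ to be the increments of a Brownian motion $B$ on the grid of mesh $\sigma^2$. Define $\psi_u=c(Y_{\lfloor u/\sigma^2\rfloor})$.

Let $\Gamma=C_T(\sqrt d+|X_0|+\sup_{t\le MT}|B_t|)$, so that $\mathbb E\Gamma^2\le C_Td$. For all schedules simultaneously and all $u,t\le MT$,
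$$|\nabla V(\Xi_t^\psi)|\le\Gamma,\qquad|\Xi_t^\psi-\Xi_u^\psi|\le|B_t-B_u|+\Gamma|t-u|.\tag{8}$$
Up to the error $R$, the sequence $(Y_j)_{j\le n_a}$ is the Euler scheme of $\Xi^\psi$. The discrete Grönwall lemma and (8) give
$$\mathbb E\big|X_n-\Xi^\psi_{n_a\sigma^2}\big|^2\le C_T(1+\sigma^2d)\le C_T.$$

*Rounding.* Choose $\bar\psi\in\{0,1\}$ on the successive intervals of length $h$ so that $|\int_0^t(\psi-\bar\psi)|\le2h$ for all $t$. Put $F_u=\nabla V(\Xi_u^\psi)$. Summation by parts gives
$$\sup_{t\le MT}\Big|\int_0^t(\psi_u-\bar\psi_u)F_u\,du\Big|\le\int_0^{MT}|F_u-F_{h\lfloor u/h\rfloor}|\,du+2h\Big(\Gamma+\sum_{i<m}|F_{(i+1)h}-F_{ih}|\Big).$$
By (8), the right side has second moment at most $C_Td/m$. By Grönwall's lemma, so has $\sup_{t\le MT}|\Xi_t^\psi-\Xi_t^{\bar\psi}|$.

Round $n_a\sigma^2$ down to a multiple $\bar t$ of $h$. By Gaussian concentration, the largest oscillation of $B$ over the $m$ intervals has second moment at most $Ch(d+\log m)$. Altogether,
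$$\mathbb E\big|X_n-\Xi_{\bar t}^{\bar\psi}\big|^2\le C_T(1+d/m).$$
The index $\Theta=(\bar t,\bar\psi)$ takes at most $(m+1)2^m$ values, and (7) concludes. $\square$

The rejection probability $1-\alpha$ can vanish, which obstructs a direct bound on the Fisher information of $p^n$. We go through a slightly lazy chain instead.

**Lemma 5.** *For RWMH with $\sigma^2\le M/d$, every $n$ and $0<\delta<1$,*
$$0\le\mathcal H(p^n)-\mathcal H(p^n_\delta)\le C\delta(d+n)+\log(n+1).$$

*Proof.* Let $G\sim\gamma$ be independent of the chain, and let $\mathrm I$ denote mutual information. The quantity to be bounded is $\iota_n$, where $\iota_l=\mathrm I(G;X_l+\delta G)$. The vector $X_{l+1}+\delta G$ is a function of $X_l+\delta G$, of an independent proposal noise and of one acceptance bit. Hence $\iota_{l+1}\le\iota_l+\log2$. For an independent $n'\sim\mathrm{Binomial}(n,1-\delta)$, we obtain
$$\iota_n\le\mathbb E\,\iota_{n'}+\delta n\log2\le\mathrm I(G;X_{n'}+\delta G)+\log(n+1)+\delta n\log2.\tag{9}$$

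The law $\tilde p$ of $X_{n'}$ results from $n$ steps with acceptance probability $a_z(x)=(1-\delta)\alpha(x,x+\sigma z)$. One such step maps a density $g$ to
$$\int\big[(ga_z)(\cdot-\sigma z)+g(1-a_z)\big]\gamma(dz).$$
The Fisher information $\mathcal I(g)=\int|\nabla g|^2/g$ is convex, homogeneous and translation invariant. We have $|\nabla a_z|\le M\sigma|z|a_z$ and $1-a_z\ge\delta$, so
$$\mathcal I(ga_z)+\mathcal I(g(1-a_z))=\mathcal I(g)+\int g\,\frac{|\nabla a_z|^2}{a_z(1-a_z)}\le\mathcal I(g)+\frac{M^2\sigma^2|z|^2}\delta.$$
Since $\mathcal I(p^0)=\int p^0\Delta U\le Md$, we get $\mathcal I(\tilde p)\le Md+M^3n/\delta$. Convolution decreases $\mathcal I$, so de Bruijn's identity gives $\mathrm I(G;X_{n'}+\delta G)\le\delta^2\mathcal I(\tilde p)/2$. Insert this in (9). $\square$

### 3.2 The log-concave case at large times

**Lemma 6.** *In case (ii), $\mathcal K(p^n,f)\le3+Md\,e^{-n/(Cd)}$. Moreover,*
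$$W_2^2(p^n,f)\le2M\mathcal K(p^n,f),\qquad\mathcal H(p^n)-\mathcal H(p_\delta^n)\le\mathcal K(p^n,f)+M\delta^2d/2.$$

*Proof.* Let $u_n=\chi^2(p^n,f)\le e^{Md}$, and let $\Phi$ be the conductance profile of the kernel. We use two results of Andrieu, Lee, Power and Wang [2]. The first, from the proof of their Theorem 8, is
$$u_n-u_{n+1}\ge\tfrac14u_n\Phi(4/u_n)^2\qquad\text{whenever }u_n\ge8.$$
The second is their Corollary 16, with their isoperimetric and close coupling bounds for RWMH on strongly log-concave targets:
$$\Phi(v)^2\ge C^{-1}\min\{1,d^{-1}\log(1/v)\},\qquad 0<v\le1/2.$$
So, as long as $u_n\ge8$, the quantity $y_n=\log(u_n/4)\le Md$ satisfies $y_{n+1}\le(1-\frac1{Cd})y_n$. The first claim follows, since $u_n$ is nonincreasing and $\mathcal K(p^n,f)\le\log(1+u_n)$.

The second claim is Talagrand's inequality. The third follows from
$$\mathcal H(p_\delta^n)\ge\int p_\delta^n\log f\ge\int p^n\log f-M\delta^2d/2.\qquad\square$$

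### 3.3 The Langevin case

**Lemma 7.** *In case (iii), for every integer $m\ge1$ there is a mixture $\nu$ of the laws of $\Xi_t^\psi$, with $\psi\equiv1/2$ and $t\in\{0,M/m,\dots,M\}$, such that $W_2^2(p^n,\nu)\le C(n+d\sigma^2+d/m)$. Moreover,*
$$\mathcal H(p^n)-\mathcal H(p_\delta^n)\le2n\log2+C\delta^2d.$$

*Proof.* For $\theta\in\{0,1\}^n$, let $\xi_\theta$ be the state reached by accepting exactly the steps marked by $\theta$, and let $\mu_\theta$ be its density. Then $X_n=\xi_\Theta$, where $\Theta$ is the true acceptance pattern. Each $\xi_\theta$ is an Euler scheme of step $\sigma^2$ for $\Xi^{1/2}$ over a time at most $M$. It is a $C$-Lipschitz image of a Gaussian vector. The first claim follows from (7), (8) and Grönwall's lemma.

For the second we shift the whole path by $v\in\mathbb R^d$, a device also used in [1]. The inequality $U(x+v)+U(x-v)-2U(x)\le M|v|^2$ gives $\int p^0(x)^2/p^0(x+v)\,dx\le e^{M|v|^2}$. The Gaussian proposal satisfies
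$$\int\frac{q(y|x)^2}{q(y+v|x+v)}\,dy\le e^{\sigma^2M^2|v|^2/4}.$$
Multiply these bounds along the path. By data processing and joint convexity, $\bar\mu=2^{-n}\sum_\theta\mu_\theta$ satisfies $\int\bar\mu(x)^2/\bar\mu(x+v)\,dx\le e^{C|v|^2}$. Since $p^n\le2^n\bar\mu$, Jensen's inequality conditionally on $G$ gives
$$\mathcal H(p^n)-\mathcal H(p_\delta^n)\le n\log2+\mathbb E\log\frac{\bar\mu(X_n)}{\bar\mu(X_n+\delta G)}\le2n\log2+C\delta^2d.\qquad\square$$

The three cases combine as follows.

**Proposition 2.** *Let $r\ge2$ and $\delta=r^{-2}$. There are $L\le C\log r$, an integer $\kappa$ and a finite set $\mathcal T\subset[1,L]$, all depending only on $M$ and $r$, such that for $d\ge d_0(M,r)$ every $p\in\mathcal P_d(M)$ satisfies:*

- **(P1)** *$W_2(p,\nu)\le r^{-6}\sqrt d$ for some mixture $\nu$ of $\kappa$ laws of the form $\mathrm{Law}(\sqrt\tau X_1^b)$, with $\tau\in\mathcal T$ and $b\in\mathcal B(L)$;*
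- **(P2)** *$0\le\mathcal H(p)-\mathcal H(p_\delta)\le Ld/r^2$;*
- **(P3)** *$\int|x|^4p\le(Ld)^4$.*

*If case (ii) is omitted, one can take $L=C$.*

*Proof.* In case (i), apply Lemmas 3–5 with $T=M$, choosing first $m$ and then $d$ large. In case (iii), apply Lemmas 3 and 7 in the same way, noting that $n\le M^2\sqrt d$ and $\sigma\to0$. In both cases (P3) follows from $|X_n|\le C(\sqrt d+|X_0|+\sigma\sum_{l<n}|Z_l|)$, where the $Z_l$ are the Gaussian proposal noises.

In case (ii), take $T=C\log r$ so that Lemma 6 gives $\mathcal K(p^n,f)\le dr^{-12}/(8M)$ for $n\ge Td$ and large $d$. For $n\le Td$, argue as in case (i), using the convex version of Lemma 3. For $n\ge Td$, properties (P1) and (P2) follow from Lemma 6 and from Lemma 3 with $t=0$ and $f$ in place of $p^0$. Property (P3) then follows from $p^n\le e^{Md}f$ and the Gaussian tails of $f$. $\square$

## 4 Entropy estimation and selection

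Fix $k\ge8$, and put $r=\lfloor k/2\rfloor$ and $\delta=r^{-2}$. Take $L,\kappa,\mathcal T$ from Proposition 2 and $\mathcal B_r$ from Proposition 1. Let $\mathcal Q$ be the set of equally weighted mixtures of $\kappa$ laws $\mathrm{Law}(\sqrt\tau X_1^b)$, with $\tau\in\mathcal T$ and $b\in\mathcal B_r$, repetitions being allowed. This set depends only on $(d,M,k)$, and $\log|\mathcal Q|\le d^k/2$ for large $d$.

Given an $N$-sample $X^{(1)},\dots,X^{(N)}$ from $p$, draw independent standard Gaussian vectors $G^{(i)}$ and define
$$\mathcal H_N=\max_{\mu\in\mathcal Q}\frac1N\sum_{i=1}^N\log\mu_\delta\big(X^{(i)}+\delta G^{(i)}\big).\tag{10}$$
This is a minimum description length estimate in the sense of [3]. To analyse it we need a version of the Wasserstein continuity of smoothed entropies, an idea of Polyanskiy and Wu [24].

**Lemma 8.** *Let $p,\nu,\mu$ have finite second moments. Put*
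$$\ell_\mu(y)=-\log\int e^{-|y-x|^2/2\delta^2}\mu(dx),\qquad\Lambda(\nu,\mu)=\int\ell_\mu\,d\nu_\delta,\qquad\omega=W_2(p,\nu)/\delta.$$
*Then $\mathcal K(p_\delta,\mu_\delta)\le\mathcal K(\nu,\mu)+4\omega\sqrt{\Lambda(\nu,\mu)}+\omega^2$.*

*Proof.* We have $\ell_\mu\ge0$ and $\nabla^2\ell_\mu\le\delta^{-2}I_d$. Hence $|\nabla\ell_\mu|^2\le2\ell_\mu/\delta^2$, and $\sqrt{\ell_\mu}$ is $\delta^{-1}$-Lipschitz. By coupling, $|\sqrt{\Lambda(p,\mu)}-\sqrt{\Lambda(\nu,\mu)}|\le\omega$ for every $\mu$. Also $\Lambda(\nu,\mu)-\Lambda(\nu,\nu)=\mathcal K(\nu_\delta,\mu_\delta)\ge0$ for every $\mu$. Applying these facts to $\mu$ and to $p$ gives
$$\Lambda(p,\mu)\le\big(\sqrt{\Lambda(\nu,\mu)}+\omega\big)^2,\qquad\Lambda(p,p)\ge\Lambda(\nu,\nu)-2\omega\sqrt{\Lambda(\nu,\nu)}.$$
Subtract, and use $\mathcal K(\nu_\delta,\mu_\delta)\le\mathcal K(\nu,\mu)$. $\square$

**Theorem 1.** *There are an absolute constant $C_0$ and a constant $C=C(M)$ with the following property. Let $k\ge8$, $d\ge d_0(M,k)$ and $N\ge d^k$. For every $p\in\mathcal P_d(M)$, with probability at least $1-d^{-k/2}$,*
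$$\frac{|\mathcal H_N-\mathcal H(p)|}d\le C\,\frac{(\log k)^{C_0}}{k^2}.$$
*If the estimator is built for cases (i) and (iii) only, one can take $C_0=3$.*

*Proof.* Take $\nu$ from (P1). Replace each of its components by the approximation given by Proposition 1, and give the new components equal weights. The resulting $\mu^*\in\mathcal Q$ satisfies
$$\mathcal K(\nu,\mu^*)\lesssim\log\kappa+dr^{-2}\log^3r.$$
Jensen's inequality gives
$$0\le\ell_\mu(y)\le\frac1{2\delta^2}\int|y-x|^2\mu(dx),\tag{11}$$
so $\Lambda(\nu,\mu^*)\lesssim dr^4$. Lemma 8 applies with $\omega\le r^{-4}\sqrt d$, and for large $d$ it gives
$$\mathcal K(p_\delta,\mu_\delta^*)\lesssim dr^{-2}\log^3r.\tag{12}$$

Put $Y^{(i)}=X^{(i)}+\delta G^{(i)}$. For each $\mu$, the ratio $\prod_i\mu_\delta(Y^{(i)})/p_\delta(Y^{(i)})$ has mean one. By Markov's inequality, outside an event of probability $|\mathcal Q|e^{-N}\le e^{-N/2}$,
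$$\frac1N\sum_i\log\mu_\delta^*(Y^{(i)})\le\mathcal H_N\le1+\frac1N\sum_i\log p_\delta(Y^{(i)}).$$
The two averages have means $\mathcal H(p_\delta)-\mathcal K(p_\delta,\mu_\delta^*)$ and $\mathcal H(p_\delta)$. By (11) and (P3), their summands have variance at most $C(M,k)d^4$. So both are within $\sqrt d$ of their means, outside an event of probability $C(M,k)d^{3-k}$. We conclude with (12), (P2) and the bound on $L$. $\square$

Now consider several candidates for the same target. Candidate $i$ is a strategy together with a number of steps $n_i$. The selection procedure is the following.

1. Run $N$ independent chains for each candidate.
2. Compute (10), with $M^2$ in place of $M$, from the final states multiplied by $\Sigma_i^{-1/2}$.
3. Subtract $\frac12\log\det\Sigma_i$ and the average of $\log\varphi$ over the final states.
4. Select the candidate $\hat\imath$ with the smallest result.

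**Corollary 1.** *Suppose there are at most $d^2$ candidates, each satisfying Assumption A and one of (i)–(iii). Let $k\ge8$, $d\ge d_0(M,k)$ and $N\ge d^k$. With probability at least $1-2d^{2-k/2}$,*
$$\mathcal K(p_{\hat\imath}^{n_{\hat\imath}},f)\le\min_i\mathcal K(p_i^{n_i},f)+Cd\,\frac{(\log k)^{C_0}}{k^2}.$$

*Proof.* By (P3) and Assumption A, $\log\varphi$ has variance at most $C(M,k)d^4$ under each candidate. Its average is thus within $\sqrt d$ of its mean with probability at least $1-d^{-k/2}$. Combine this with Theorem 1 and a union bound. The normalizing constant shifts all the scores equally. $\square$

## 5 Least favourable examples

The examples are Gaussian densities perturbed by a random form of high degree. We hide the perturbation by the second moment method, as is done for spiked tensors in [23]. Constants in this section are absolute unless they carry an index. Limits are taken as $d\to\infty$ with $k\ge2$ fixed.

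Let $s\ge4k+4$ be a fixed even integer, and put $\beta=c_0/(s\sqrt{\log s})$ with $c_0$ small. Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $0$ on $[0,1/4]$ and to $1$ on $[1/2,\infty)$. Write
$$\chi_x=\chi(|x|/\sqrt d),\qquad\mathbf t(x)=(x/|x|)^{\otimes s},\qquad R(x,y)=\frac{\langle x,y\rangle}{|x||y|}.$$
For a standard Gaussian tensor $g$ of order $s$, define
$$w(x)=\beta\sqrt d\,\chi_x\langle g,\mathbf t(x)\rangle-\tfrac12\beta^2d\,\chi_x^2,\qquad\zeta=\int e^w\,d\gamma,\qquad f_g=e^w\gamma/\zeta.$$
Then $\nabla\log f_g(0)=0$, and
$$\mathbb E_ge^{w(x)}=1,\qquad\mathbb E_ge^{w(x)+w(y)}=\exp\{\beta^2d\,\chi_x\chi_yR(x,y)^s\}.\tag{13}$$
The Appendix shows that, with probability tending to one,
$$\tfrac12I_d\le-\nabla^2\log f_g\le\tfrac32I_d\quad\text{on }\mathbb R^d.\tag{14}$$

Consider two laws for $(g,X^{(1)},\dots,X^{(N)})$. Under $\mathbb P$, the tensor $g$ is standard Gaussian and the $X^{(i)}$ are i.i.d. from $f_g$. Under $\mathbb Q$, the $X^{(i)}$ are i.i.d. from $\gamma$, and $g$ is the sum of $\beta\sqrt d\sum_i\chi_{X^{(i)}}\mathbf t(X^{(i)})$ and an independent standard Gaussian tensor.

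**Lemma 9.** *If $N=O(d^k)$, then $\zeta^N\to1$ in $\mathbb P$-probability and $\|\mathbb P-\mathbb Q\|_{\rm TV}\to0$.*

*Proof.* For two independent Gaussian vectors, the density of $R$ at $t$ is at most $C\sqrt d\,e^{-(d-3)t^2/2}$. Since $\beta^2\le1/8$, it follows that $\mathbb E[R^se^{\beta^2dR^s}]\le C_sd^{-s/2}$. By (13), $\mathbb E\zeta=1$ and
$$\mathrm{Var}\,\zeta\le C_sd^{1-s/2},\qquad\mathbb E_{\mathbb P}\big[\mathbf 1_{\zeta\ge1/2}R(X^{(1)},X^{(2)})^s\big]\le C_sd^{-s/2}.$$
We have $N^2d^{1-s/2}\to0$. So both factors in
$$\frac{d\mathbb Q}{d\mathbb P}=\zeta^N\exp\Big\{-\beta^2d\sum_{i<j}\chi_{X^{(i)}}\chi_{X^{(j)}}R(X^{(i)},X^{(j)})^s\Big\}$$
tend to one in $\mathbb P$-probability. This implies convergence in total variation. $\square$

We will also use the case $N=1$. Suppose that $X'$ is produced from $X=X^{(1)}$ by a Markov kernel that does not depend on $g$. Under $\mathbb Q$, conditionally on $(X,X')$,
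$$w(X')\sim\mathcal N\Big(\beta^2d\big[\chi_X\chi_{X'}R(X,X')^s-\tfrac12\chi_{X'}^2\big],\ \beta^2d\,\chi_{X'}^2\Big).\tag{15}$$

### 5.1 An example for entropy estimation

**Theorem 2.** *There is an absolute $c>0$ with the following property. Let $M\ge2$, $k\ge2$, $d\ge d_0(k)$ and $N\le d^k$. For every estimator $\hat{\mathcal H}$, possibly randomized, that uses only an $N$-sample, there is $p\in\mathcal P_d(M)$ such that*
$$\mathbb P\Big(|\hat{\mathcal H}-\mathcal H(p)|\ge\frac{cd}{k^2\log k}\Big)\ge\frac13.$$
*Such a $p$ exists in each of the cases (i)–(iii), for any admissible $(\sigma,n)$, with $p^0=f$. It also exists in case (ii) with the fixed start $p^0=\mathcal N(0,I_d/2)$ and $n$ large.*

*Proof.* Take the smallest admissible $s$. By Lemma 9 and (15) with $X'=X$,
$$\log f_g(X)=\mathcal H(\gamma)+\beta^2d/2+o(d)\quad\text{in $\mathbb P$-probability}.$$
On the event (14), the Poincaré inequality gives $\mathrm{Var}_{f_g}(\log f_g)\le2\mathcal I(f_g)\le3d$. Hence $\mathcal H(f_g)=\mathcal H(\gamma)+\beta^2d/2+o(d)$ in probability.

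By Lemma 9, the law of the sample averaged over $g$ is at total variation distance $o(1)$ from $\gamma^{\otimes N}$. So $\hat{\mathcal H}$ errs by at least $\beta^2d/5$ with probability at least $2/5$, either under $\gamma$ or under some $f_g$ satisfying (14). Call this density $f$. If $p^0=f$, then $p^n=f$ for every strategy and every $n$.

For $p^0=\mathcal N(0,I_d/2)$, the bounds (14) give $p^0\le2^df$. The RWMH kernel has a spectral gap [2, Theorem 1], so $p^n/f\to1$ in $L^2(f)$ as $n\to\infty$. Both $\mathcal H(p^n)$ and the law of the $N$-sample then converge to those of $f$, and a large $n$ gives the claim. $\square$

### 5.2 An example for selection

A rule might rank strategies without estimating their entropies. The next example shows that this cannot improve the exponent.

**Theorem 3.** *There are absolute constants $M_0$ and $c>0$ with the following property. Let $f=\gamma$, $k\ge2$ and $d\ge d_0(k)$. There are two RWMH strategies and a time $n$, as in case (i) with $M=M_0$, for which the following holds. Consider any rule that knows $f$ and both strategies, observes $N\le d^k$ complete trajectories of each, and has no other access to $p^0$. For some $p^0$ satisfying Assumption A, with probability at least $1/3$,*
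$$\mathcal K(p_{\hat\imath}^n,f)\ge\min_{i=1,2}\mathcal K(p_i^n,f)+\frac{cd}{k^2\log k}.$$

*Proof.* We choose absolute constants in this order: $A$ large, $\eta$ small, $s_0$ large. Let $s$ be the smallest even integer that is at least $\max\{4k+4,s_0\}$, and let $n=\lfloor Ad/s\rfloor$.

Take two disjoint blocks of $m=\lfloor d/2\rfloor$ coordinates. Strategy $i$ has $\sigma^2=1/d$ and a diagonal matrix $\Sigma_i$, equal to $1$ on block $i$ and to $\eta$ elsewhere. The initial law is $f_g$, built in dimension $m$, on one of the two blocks. It is independent standard Gaussian on the other coordinates.

By Lemma 9, the two choices of block give observations whose laws, averaged over $g$, are at total variation distance $o(1)$. In view of (14), it is enough to prove that, with probability tending to one over $g$, the strategy that is fast on the perturbed block is better by $\beta^2m/8$.

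*The stationary chain.* Start the chain from $\gamma$. Let $R_l$ be the value of $R$ between the components of $X_0$ and $X_l$ on the perturbed block. Let $\upsilon\in\{1,\eta\}$ be the value of $\Sigma_i$ on that block. For a fixed pattern with $j\le2n$ acceptances, the sum of the corresponding increments on the block is $\mathcal N(0,tI_m)$ and is independent of $X_0$, where $t=j\upsilon/d\le1$. Chi-square tail bounds give $t/8\le1-R^2\le4t$ for that pattern, outside an event of probability $e^{-cd}$.

There are at most $2\cdot4^n$ patterns of length $n$ or $2n$. For $s_0$ large we can take a union bound over them. So, outside an event of probability $e^{-cd/2}$,
$$\frac{j_l\upsilon}{8d}\le1-R_l^2\le\frac{4j_l\upsilon}d,\qquad l\in\{n,2n\},\tag{16}$$
where $j_l$ is the true number of acceptances up to time $l$. By symmetry and Jensen's inequality, the acceptance probability is at least $\frac12e^{-1/2}>0.3$ at every state. Thus $j_{2n}\ge n/2$ outside an event of probability $e^{-cn}$.

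*The fast strategy.* Here $\upsilon=1$. By (16), $R_{2n}^s\le e^{-A/48}\le1/10$ outside an event of probability $e^{-cn}+e^{-cd/2}$. This probability is at most $e^{-\beta^2m}$ when $s_0$ is large. If $P$ is the kernel, reversibility and (13) give
$$\mathbb E_g\|P^ne^w\|^2_{L^2(\gamma)}\le\mathbb E\exp\{\beta^2mR_{2n}^s\}\le e^{\beta^2m/10}+1.$$
Since $p^n/\gamma=P^ne^w/\zeta$, with probability tending to one
$$\mathcal K(p^n,\gamma)\le\log\|p^n/\gamma\|^2_{L^2(\gamma)}\le\beta^2m/8.$$

*The slow strategy.* Here $\upsilon=\eta$. By (16), $R_n^s\ge1-2\eta A\ge0.9$ with probability tending to one. Let $E=\{w\ge\beta^2m/3\}$. By (15) and Lemma 9, $p^n(E)\to1$ in probability over $g$. Markov's inequality gives $\gamma(E)\le\zeta e^{-\beta^2m/3}$. Hence, with probability tending to one,
$$\mathcal K(p^n,\gamma)\ge p^n(E)\log\frac1{\gamma(E)}-\log2\ge\beta^2m/4.\qquad\square$$

## 6 Conclusion

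Under Assumption A and in cases (i)–(iii), the entropy criterion can be estimated to any fixed accuracy $\varepsilon$ per coordinate from polynomially many chains. The degree of the polynomial is $\varepsilon^{-1/2}$, up to logarithmic factors. The upper bound allows multimodal targets in cases (i) and (iii), while the lower bounds use only nearly Gaussian densities. Non-convexity therefore does not change the order of this degree.

Two limitations remain. First, the maximum in (10) runs over a set of size $\exp(d^{O(k)})$, so the theorems concern the amount of simulation and not the cost of processing it. We do not know whether the same accuracy can be reached in polynomial time without convexity. Second, the lower bounds concern procedures that learn $p^n$ from simulation output. They leave open whether one can do better by using formulas for both $p^0$ and $\varphi$.

## 7 Appendix

We prove (14). Along a great circle parametrized by its angle, $\langle\mathbf t(\theta),\mathbf t(\theta')\rangle=\cos^s(\theta-\theta')$. This is the characteristic function of a sum of $s$ independent signs. The $j$th angular derivative of $\mathbf t$ therefore has squared norm at most $15s^j$ for $j\le3$.

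For unit vectors $x$ and $v$, the direction of $x+tv$ moves on a great circle, and the first three derivatives of its angle are bounded at $t=0$. By the chain rule and polarization, every derivative of $\mathbf t$ of order $j\le3$, at a unit vector and in unit directions, has norm at most $Cs^{j/2}$.

For $j\le2$, consider the Gaussian process $(x,v)\mapsto\langle g,\partial_v^j\mathbf t(x)\rangle$ on the product of two unit spheres. Its standard deviation is at most $Cs$. Its canonical distance is at most $Cs^{3/2}$ times the Euclidean distance. By Dudley's inequality, its expected supremum in absolute value is at most
$$Cs+C\int_0^{Cs}\sqrt{d\log(Cs^{3/2}/u)}\,du\le Cs\sqrt{d\log s}.$$
By Gaussian concentration, the same bound holds for the supremum itself, with a larger $C$ and with probability tending to one.

The map $\mathbf t$ is homogeneous of degree zero. The cutoff $\chi_x$ vanishes for $|x|\le\sqrt d/4$, and its derivatives of order $j\le2$ have operator norm at most $Cd^{-j/2}$. Consequently
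$$\sup_x\|\nabla^2w(x)\|_{\rm op}\le C\beta s\sqrt{\log s}+C\beta^2\le\tfrac12$$
when $c_0$ is small. This is (14). $\square$
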